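# Learning the extra queries: One spare word suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that may ask superset queries about languages outside its target class is exactly as powerful as a conservative learner from positive data, as Lange and Zilles have shown. They also found a class whose extra query languages cannot be made learnable together with it. We investigate when the extra queries can be absorbed, that is, when an indexable class is contained in a class learnable in Angluin's original model.

A single unused word turns out to remove every obstacle. If some word belongs to no language of the class, then the class is conservatively learnable if and only if it is contained in a class learnable with its own superset queries, even without counterexamples. The same construction shows that every class learnable with superset queries has a superclass learnable with restricted superset queries.

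Without an unused word the situation is quite different. Requiring the extra query languages to be learnable in turn, and iterating this requirement, gives a hierarchy that is strict at every recursive ordinal. For restricted queries it stabilizes exactly at the Church–Kleene ordinal, and even its last level contains classes whose extra queries cannot be absorbed.

## 1 Introduction

In Angluin's model of query learning [2], the target class determines both which languages must be identified and which questions may be asked. Enlarging a class can therefore make it easier to learn. Lange and Zilles [8] separated these two roles by permitting *extra queries*. Their main theorem identifies learning with extra superset queries with conservative inference from positive data in Gold's model [5, 1].

Extra query languages need not be identified when they are themselves the target, and this exemption matters. The class consisting of $\Sigma^*$ and all finite languages avoiding the word $a$ is learnable with extra superset queries, yet none of its superclasses is learnable in the original model [8, Theorem 7]. This suggests that extra queries achieve substantially more than an enlargement of the target class.

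The present paper asks how much more they achieve. In the example, every word occurs in some target language, and we show that this is unavoidable. As soon as one word is unused, every conservatively learnable class has a superclass learnable with restricted superset queries in the original model. This covers all classes of languages without the empty word, and it covers every class once a letter is added to the alphabet. Thus conservative inference can be characterized within Angluin's original model. We also show, with no assumption on unused words, that counterexamples can always be traded for additional target languages.

For classes that use every word, we measure how far the exemption can be postponed. The query languages may be required to be learnable with further extra queries, these again to be learnable, and so on. Every such step is a proper restriction, through all recursive ordinals, already for classes of regular languages. Even an infinite sequence of steps does not guarantee a superclass that supplies its own queries.

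The characterization in [8] has been extended to other hypothesis spaces and criteria [9, 10], and examined for non-indexable classes [6]. In those results, too, the additional query languages need not be learnable. Our requirement is a query analogue of *prudence*, which demands that a Gold-style learner identify every language it conjectures, see Fulk [4]; for the role of hypothesis spaces see also [7, 13]. Charikar, Kleinberg, and Pabbaraju [3] obtain identifiability from another small resource, one bit of annotation per word. In our setting the given languages remain untouched. Our tools are classical: the tell-tales of Angluin [1] in the recursive form of Lange and Zeugmann (see [13]), the finite injury method, and recursive trees [11, 12].

## 2 Notions and Notations

Fix a finite alphabet $\Sigma\supseteq\{a,b\}$. For a language $X\subseteq\Sigma^*$ and a word $x$, we write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. Proper inclusion is denoted by $\subset$. An *indexing* is a sequence $(L_i)_{i\in\mathbb N}$ of languages with uniformly decidable membership, and its range is an *indexable class*. All target and query classes below are indexable.

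A *superset query* names a language $Q$ by its index in a fixed indexing. The reply is 'yes' if the target $L$ satisfies $L\subseteq Q$. Otherwise it is 'no', accompanied by a counterexample from $L\setminus Q$. For *restricted* queries the counterexample is omitted. An algorithm *learns* $\mathcal C$ if, for every target in $\mathcal C$ and every choice of counterexamples, it halts with an index of the target.

We write $\mathcal C\prec\mathcal D$ if $\mathcal C\subseteq\mathcal D$ and $\mathcal C$ can be learned with superset queries in some indexing of $\mathcal D$. The relation $\prec_{res}$ refers to restricted queries. Define

- $\mathit{SupQ}=\{\mathcal C\mid \mathcal C\prec\mathcal C\}$, the original model;
- $\mathit{xSupQ}=\{\mathcal C\mid \mathcal C\prec\mathcal D\text{ for some }\mathcal D\}$, the model with extra queries;
- ${\downarrow}\mathit{SupQ}=\{\mathcal C\mid \mathcal C\subseteq\mathcal D\text{ for some }\mathcal D\in\mathit{SupQ}\}$.

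The collections $\mathit{resSupQ}$, $\mathit{xresSupQ}$, and ${\downarrow}\mathit{resSupQ}$ are defined likewise from $\prec_{res}$.

A class belongs to $\mathit{ConsvTxt}$ if some algorithm, reading any enumeration of any of its languages, converges to a correct index and never abandons a hypothesis containing all the data seen. The indexing used may contain further languages. We need this notion only through the following results.

**Proposition 1** (Lange and Zilles [8])
*(a)* $\mathit{resSupQ}\subset\mathit{SupQ}\subset{\downarrow}\mathit{SupQ}\subset\mathit{xSupQ}$
*(b)* $\mathit{xresSupQ}=\mathit{xSupQ}=\mathit{ConsvTxt}$

Let $[T,H]=\{X\mid T\subseteq X\subseteq H\}$. A pair $(T,H)$, where $T$ is a finite subset of $H$, is *safe* for $\mathcal C$ if $[T,H]$ contains no language of $\mathcal C$ except possibly $H$. If $(T,H)$ is safe and $T\subseteq T'\subseteq H'\subseteq H$ with $T'$ finite, then $(T',H')$ is safe, too.

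A *tell-tale system* for $\mathcal C$ is a sequence $(T_j,H_j)_{j\in\mathbb N}$ of safe pairs such that $(H_j)_{j\in\mathbb N}$ is an indexing, a complete list of $T_j$ is computable from $j$, and every language of $\mathcal C$ lies in some $[T_j,H_j]$. The next fact is essentially known [8, 13]. We include the proof because its construction is used later.

**Proposition 2** *Every class in xSupQ has a tell-tale system.*

*Proof.* Let $M$ learn $\mathcal C$. A *protocol* is a finite sequence of replies after which $M$ halts with a hypothesis, and in which each counterexample lies outside the language queried. Let $T$ be the set of its counterexamples. Let $H$ be the intersection of the hypothesized language with all queried languages answered 'yes'. Enumerate the pairs $(T,H)$ obtained in this way that satisfy $T\subseteq H$.

If $L\in\mathcal C\cap[T,H]$, then the protocol is truthful for $L$. Its hypothesis is therefore $L$, and so $H=L$. Thus the pairs are safe. Finally, every run of $M$ on a target $L\in\mathcal C$ gives a protocol with $L\in[T,H]$. □

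## 3 Embedding results

The proof of $\mathit{ConsvTxt}\subseteq\mathit{xSupQ}$ in [8] uses the queries $\Sigma^*-x$. These cannot simply be added to the target class, even if a word $p$ is unused. For instance, a class in $\mathit{SupQ}$ containing all finite languages that avoid $p$ contains no infinite language. An infinite member avoiding $p$ would contradict Proposition 2. Hence, for an infinite member containing $p$, the oracle could always withhold $p$, and its replies would fit a finite language.

So the additional languages must be adapted to the class. We take a maximal available superset of the target, delete a tell-tale word, and insert $p$. Since inclusion is undecidable, the choice of the superset may turn out to be wrong. The languages already introduced cannot then be withdrawn, and they must remain learnable. The following lemma resolves this difficulty. Its second alternative will serve to eliminate counterexamples.

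**Lemma 3** *Let $(L_i)_{i\in\mathbb N}$ be an indexing of $\mathcal C$, and let $(T_j,H_j)_{j\in\mathbb N}$ be a tell-tale system for $\mathcal C$. Assume one of the following.*

*(I) Some word $p$ belongs to no language of $\mathcal C$.*

*(II) There is an algorithm which, given $j$ and $x\in T_j$, either returns an $m$ with $H_j\setminus L_m=\{x\}$ or correctly declares $(T_j-x,H_j)$ safe for $\mathcal C$.*

*Then $\mathcal C$ is contained in some $\mathcal D\in\mathit{resSupQ}$. Each infinite language in $\mathcal D\setminus\mathcal C$ has the form $(L_i-x)+p$ under (I), and the form $L_i-x$ under (II).*

*Proof.* Fix the alternative to be used. Let $w_0,w_1,\dots$ be an effective enumeration of $\Sigma^*$ without repetitions, with $w_0=p$ under (I). Put $A_s=\{w_0,\dots,w_s\}$.

We generate a finite or infinite list of *entries*. An entry is a language $Z$ equipped with a finite *key* $K\subseteq Z$ and, for each $x\in K$, a *separator* $Q$. Each separator is an entry or some $L_m$, and it is meant to satisfy $Z\setminus Q=\{x\}$. There are two kinds of entries.

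- A *copy* of $L_i$ created in stage $s$ starts as $L_i\cap A_s$. In each later stage $t$ it receives $w_t$ if $w_t\in L_i$, until it is *frozen*. A copy frozen in stage $t$ contains no $w_u$ with $u\ge t$.
- A *variant* of a copy $Y$ is the language $(Y-x)+p$ under (I), and $Y-x$ under (II). Here $x$ is a word that belongs to $Y$ when the variant is created. The variant grows whenever $Y$ does.

We call $Y$ the *base* of itself and of its variants. Note the following.

> (∗) An entry existing in stage $s$ agrees with its base outside $A_s$. Every word that it shares with a language of $\mathcal C$ belongs to its base.

After stage $s$, each $i\le s$ has one current *attempt* to put $L_i$ on the list. An attempt is either *void* or has a finite set of languages as its *guards*. It creates at most one copy.

*Stage $s$.* Check the current attempts for $i=0,\dots,s-1$, in this order. The attempt for $i$ *fails* if it is void, or if $w_s\in L_i$ and one of its guards does not contain $w_s$. If it does not fail and $w_s\in L_i$, then its copy, if any, receives $w_s$.

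At the first failure, say for $i=r$, stop checking, cancel the attempts for $r,\dots,s-1$, and freeze their copies. If there is no failure, let $r=s$. Then launch new attempts for $i=r,\dots,s$, in this order.

*Launching an attempt for $i$ in stage $s$.* Let $X=L_i\cap A_s$. All tests on entries refer to their *current contents*, i.e., their intersections with $A_s$.

1. Find the least $j\le s$ with $X\in[T_j,H_j]$. If there is none, declare the attempt void and stop. Otherwise its guards are $H_j$ and all copies $Y'$ now on the list with $X\setminus Y'\subseteq T_j$.
2. If $X\in[K,Z]$ for some entry $Z$ with key $K$, stop.
3. Create a new copy $Y$ of $L_i$. For each $x\in T_j$ in turn, define $Q_x$ as follows.
   - (a) If an entry $Z$ on the list satisfies $X\setminus Z=\{x\}$, let $Q_x$ be the first such entry.
   - (b) Otherwise, under (I), consider all copies, including $Y$, that contain $X$. Choose one, say $Y'$, whose current content is maximal under inclusion. Append the variant $Q_x=(Y'-x)+p$ with key $\{p\}$ and separator $Y'$.
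   - (c) Otherwise, under (II), run the given algorithm on $j$ and $x$. If it returns $m$, let $Q_x=L_m$. If not, append the variant $Q_x=Y-x$ with key $T_j-x$ and separators $Q_y$, $y\in T_j-x$.
4. Append $Y$ with key $T_j$ and separators $Q_x$, $x\in T_j$.

The construction is effective. In particular, a copy guarding the current attempt for $i$ is either frozen or owned by the current attempt for some $i'<i$. So, when $i$ is checked in stage $s$, it is already determined whether this copy contains $w_s$. Moreover:

> (∗∗) Every word that a copy receives after its creation belongs to all guards of its attempt. In particular, the copy is contained in the guard $H_j$.

*Claim 1. For each $i$, only finitely many attempts are launched.*

We use induction on $i$. Let $j$ be least with $L_i\in[T_j,H_j]$. Choose $s_0>i$ such that $T_j\subseteq A_{s_0}$ and, from stage $s_0$ on, no attempt for any $i'<i$ is cancelled and Step 1 always selects $j$ for $i$.

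Suppose that the launches for $i$ after stage $s_0$ occur in infinitely many stages $t_0<t_1<\cdots$. For $n\ge1$, the attempt launched in stage $t_{n-1}$ fails in stage $t_n$. It is not void, and $L_i\subseteq H_j$. Hence $w_{t_n}\in L_i\setminus T_j$, and some copy $Y_n$ guarding this attempt lacks $w_{t_n}$. By Step 1, $Y_n$ guards no later attempt for $i$. So the copies $Y_1,Y_2,\dots$ are pairwise distinct.

For $n\ge2$, Step 1 also gives $w_{t_{n-1}}\in Y_n$. Thus $Y_n$ is not frozen at the launch in stage $t_{n-1}$, and it belongs to the final attempt for some $i'<i$. There are at most $i$ such copies, a contradiction.

*Claim 2. Every $L_i$ occurs on the list.*

The final attempt for $i$ is not void and never fails. If it creates a copy, this copy equals $L_i$.

Otherwise it stops in Step 2 with $X\in[K,Z]$. By (∗), the base of $Z$ contains $X$ and is therefore a guard. So all later words of $L_i$ belong to this base, and hence to $Z$. Thus $L_i\in[K,Z]$.

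The entry $Z$ was not created in Step 3(b), since then $p\in K\subseteq L_i$. By (∗∗), there is a $j'$ with $Z\subseteq H_{j'}$ such that either $K=T_{j'}$, or $K=T_{j'}-x$ and $(K,H_{j'})$ was declared safe. In both cases $(K,Z)$ is safe. Hence $Z=L_i$.

*Claim 3. If $Q$ is the separator of an entry $Z$ for the word $x$, then $Z\setminus Q=\{x\}$.*

First consider a copy $Y$ and the language $Q_x$ chosen at its creation. If $Q_x=L_m$ comes from Step 3(c), the claim follows from $x\in Y\subseteq H_j$. Otherwise $Q_x$ is an entry, and $X\setminus Q_x=\{x\}$. By (∗), its base contains $X-x$, so this base is $Y$ or a guard. By (∗) and (∗∗), every word later received by $Y$ belongs to $Q_x$. Hence $Y\setminus Q_x=\{x\}$.

For a variant from Step 3(c), it follows that $(Y-x)\setminus Q_y=\{y\}$ for all $y\in T_j-x$. For a variant from Step 3(b), we have $((Y'-x)+p)\setminus Y'=\{p\}$.

*Claim 4. If the entry $Z'$ comes after the entry $Z$ with key $K$, then $Z'\notin[K,Z]$.*

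Let $Z'$ be appended during a launch in stage $s$. Since $K\subseteq A_s$, it suffices to verify the claim for the current contents.

The set $X$ of this launch lies in the interval of no entry preceding its copy $Y$. For entries from earlier launches this holds by Step 2, and each variant appended in the present launch omits a word of $X$. This settles the case $Z'=Y$.

Now let $Z'=Q_x$ be a variant, and suppose $Z'\in[K,Z]$. Then $X-x\subseteq Z$. As Step 3(a) did not apply, $x\in Z$. Under (II), this gives $X\in[K,Z]$, which was just excluded. Under (I), we have $p\in Z$, so $Z=(Y''-y)+p$ for a copy $Y''$ and a word $y\in Y''$. The copy $Y'$ chosen in Step 3(b) then satisfies $X\subseteq Y'\subseteq Y''-y\subset Y''$. This contradicts its maximality.

*The learner.* Let $Z_0,Z_1,\dots$ be the entries, with keys $K_0,K_1,\dots$, and let $\mathcal D$ be the class of these languages. Put $U_{2m}=L_m$. Put $U_{2\langle k,s\rangle+1}=Z_k$ if this entry exists after stage $s$, and $U_{2\langle k,s\rangle+1}=L_0$ otherwise. By Claim 2, this is an indexing of $\mathcal D$. Indices of entries and separators can be computed by running the construction.

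For $k=0,1,\dots$, the learner queries $Z_k$ and all its separators. It returns $Z_k$ if the reply for $Z_k$ is 'yes' and all the other replies are 'no'. By Claim 3, this happens exactly if the target lies in $[K_k,Z_k]$. On the target $Z_l$, the test fails for all $k<l$ by Claim 4 and succeeds for $k=l$. So $\mathcal D\in\mathit{resSupQ}$.

Finally, every copy is finite or equal to some $L_i$, which gives the stated form of the additional languages. □

The first alternative yields our main result.

**Theorem 4** *Let $\mathcal C$ be an indexable class such that some word belongs to no language of $\mathcal C$. Then the following are equivalent.*

*(a)* $\mathcal C\in\mathit{ConsvTxt}$  *(b)* $\mathcal C\in{\downarrow}\mathit{SupQ}$  *(c)* $\mathcal C\in{\downarrow}\mathit{resSupQ}$

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Proposition 1. If (a) holds, then $\mathcal C$ has a tell-tale system by Propositions 1 and 2, and Lemma 3(I) gives (c). □

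By Proposition 1(a), the unused word cannot be dispensed with. The additional languages are finite or differ from a given language in two words. So, if $\mathcal C$ consists of regular or of context-free languages, the same is true of the superclass.

**Corollary 5** *Let $c\notin\Sigma$ be a letter. An indexable class over $\Sigma$ belongs to ConsvTxt iff it is contained in a class over $\Sigma\cup\{c\}$ that belongs to resSupQ.*

*Proof.* A tell-tale system over $\Sigma$ remains one over $\Sigma\cup\{c\}$, so Lemma 3(I) applies with $p=c$. Conversely, intersecting all queries and hypotheses with $\Sigma^*$ gives an extra query learner over $\Sigma$, and Proposition 1(b) applies. □

Counterexamples increase the power of the original model, since $\mathit{resSupQ}\subset\mathit{SupQ}$. The second alternative of Lemma 3 shows that enlarging the class always makes up for their absence. No unused word is needed here.

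**Theorem 6** ${\downarrow}\mathit{SupQ}={\downarrow}\mathit{resSupQ}$

*Proof.* It suffices to show that each $\mathcal C\in\mathit{SupQ}$ has a tell-tale system satisfying (II). Let $M$ learn $\mathcal C$ in an indexing $(L_i)_{i\in\mathbb N}$ of $\mathcal C$. Let $(T_j,H_j)_{j\in\mathbb N}$ be the system obtained from the protocols of $M$ in Proposition 2.

Take a finite non-empty $J\subseteq\mathbb N$, put $N=\bigcap_{j\in J}T_j$, and choose for each $x\in N$ an index $m(x)$ with $x\notin L_{m(x)}$. Define
$$T=\bigcup_{j\in J}T_j,\qquad H=\bigcap_{j\in J}H_j\ \cap\ \bigcap_{x\in N}\bigl(L_{m(x)}+x\bigr).$$
The new system enumerates the pairs $(T,H)$ with $T\subseteq H$ that arise from all such choices. They are safe, because $T_j\subseteq T\subseteq H\subseteq H_j$ for $j\in J$.

First, we verify (II). Let $x\in T$. If $x\in N$, then $H\setminus L_{m(x)}=\{x\}$. Otherwise $T_j\subseteq T-x$ for some $j\in J$, so $(T-x,H)$ is safe. The two cases can be distinguished effectively.

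Second, we show that each $L\in\mathcal C$ lies in one of the new intervals. Choose $j_0$ with $L\in[T_{j_0},H_{j_0}]$. Call $x\in T_{j_0}$ *separable* if $L\setminus L_m=\{x\}$ for some $m$.

If $x$ is not separable, every negative reply for the target $L$ can be given with a counterexample other than $x$. Such a run of $M$ yields an index $j_x$ with $L\in[T_{j_x},H_{j_x}]$ and $x\notin T_{j_x}$. Let $J$ consist of $j_0$ and all these $j_x$. Then every $x\in N$ is separable, and we may choose $m(x)$ with $L\setminus L_{m(x)}=\{x\}$. For this choice, $L\in[T,H]$. □

## 4 Learning with learnable extra queries

We now turn to the gap between ${\downarrow}\mathit{SupQ}$ and $\mathit{xSupQ}$. By Theorem 4, every class in this gap uses all words. Although its queries cannot be absorbed, they may still be learnable with the help of further queries.

For an ordinal $\alpha$, define recursively
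$$\mathit{xSupQ}_\alpha=\{\mathcal C\in\mathit{xSupQ}\mid\text{for each }\beta<\alpha\text{ there is a }\mathcal D\in\mathit{xSupQ}_\beta\text{ with }\mathcal C\prec\mathcal D\}.$$
Define $\mathit{xresSupQ}_\alpha$ in the same way from $\mathit{xresSupQ}$ and $\prec_{res}$. Level $0$ is $\mathit{ConsvTxt}$. A finite level $n$ asks for a chain $\mathcal C\prec\mathcal D_1\prec\dots\prec\mathcal D_{n+1}$. The levels decrease with $\alpha$, and
$${\downarrow}\mathit{SupQ}\subseteq\mathit{xresSupQ}_\alpha\subseteq\mathit{xSupQ}_\alpha .$$
The second inclusion follows by induction. For the first, Theorem 6 provides a class $\mathcal D$ with $\mathcal C\prec_{res}\mathcal D\prec_{res}\mathcal D$, and by induction both classes belong to all levels.

To separate the levels, we build classes in which each new round of queries has to move one step along a tree. Let $S\subseteq\mathbb N^*$ be a recursive tree with root $\varepsilon$, and write $\sigma^-$ for the parent of a node $\sigma\ne\varepsilon$. Let $V=\{a\}^*$ and $W=\Sigma^*\setminus V$. Fix a recursive bijection $\sigma\mapsto v_\sigma$ from $\mathbb N^*$ onto $V$.

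A *label* is the set $\{v_\varepsilon\}$ or a set $\{v_{\sigma^-},v_\sigma\}$ with $\sigma\in S$, $\sigma\neq\varepsilon$. Let $\mathcal F$ consist of all finite languages $F$ for which $F\cap V$ is not a label. For $\sigma\in S$, $\sigma\ne\varepsilon$, put
$$E_\sigma=W\cup\{v_{\sigma^-},v_\sigma\},\qquad \mathcal C_\sigma=\mathcal F\cup\{E_\rho\mid\rho\text{ is a non-empty prefix of }\sigma\}.$$
Each $\mathcal C_\sigma$ is an indexable class of regular languages.

**Lemma 7** *Let $\sigma\in S$, $\sigma\ne\varepsilon$.*

*(a) $\mathcal C_\sigma\in\mathit{xresSupQ}$, and $\mathcal C_\sigma\prec_{res}\mathcal C_\tau$ for every child $\tau\in S$ of $\sigma$.*

*(b) If $\mathcal F\cup\{E_\sigma\}\subseteq\mathcal D\prec\mathcal D'$ and $\mathcal D'\in\mathit{xSupQ}$, then $E_\tau\in\mathcal D'$ for some child $\tau\in S$ of $\sigma$.*

*Proof.* (a) Let $\sigma_1,\dots,\sigma_n=\sigma$ be the non-empty prefixes of $\sigma$ in order of length, and write $G_m=E_{\sigma_m}$. We use one extra language $G_{n+1}$. It is $W+v_\sigma$ for the first assertion and $E_\tau$ for the second.

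For $m\le n$, the language $G_m$ is contained in no other $G_l$. If $L\in\mathcal C_\sigma$ and $L\subset G_m$, then $L\in\mathcal F$. Hence $L\cap V\subseteq\{v_{\sigma_m}\}$, or else $m\ge2$ and $L\cap V=\{v_{\sigma_{m-1}}\}$. Accordingly, $L\subseteq G_{m+1}$ or $L\subseteq G_{m-1}$.

The learner queries $G_1,\dots,G_{n+1}$. By the above, for $m\le n$, the target is $G_m$ iff $G_m$ is the only query answered 'yes'. If the target is none of these languages, the learner queries members of $\mathcal F$ until some $F$ is answered 'yes'. It then queries all subsets of $F$ in $\mathcal F$ and returns the least one answered 'yes'.

(b) First, some $Q\in\mathcal D'$ satisfies $E_\sigma\setminus Q=\{v_{\sigma^-}\}$. Otherwise the learner for $\mathcal D$ has a run on the target $E_\sigma$ in which all counterexamples lie in $W+v_\sigma$. These counterexamples, together with $v_\sigma$, form a language in $\mathcal F$ for which all replies are truthful. The learner would fail on this language.

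The language $Q$ contains $W$ and is therefore infinite. By Proposition 2, some pair $(T,Q)$ is safe for $\mathcal D'$. Suppose $Q\cap V$ is not a label. Add to $T$ all of $Q\cap V$ if this set is finite, and three of its words otherwise. The result belongs to $\mathcal F\cap[T,Q]$ and differs from $Q$, contradicting safety.

So $Q\cap V$ is a label containing $v_\sigma$ but not $v_{\sigma^-}$. Hence $Q=E_\tau$ for a child $\tau$ of $\sigma$. □

In a tree without infinite paths, the *rank* of a node is $\mathrm{rk}(\sigma)=\sup\{\mathrm{rk}(\tau)+1\mid\tau\text{ is a child of }\sigma\}$. Let $\omega_1^{CK}$ be the least non-recursive ordinal. We use three classical facts going back to Kleene and Spector, see [11, 12].

- (T1) Every $\alpha<\omega_1^{CK}$ is the rank of a non-root node in some recursive tree without infinite paths.
- (T2) In an arithmetical tree without infinite paths, all ranks are below $\omega_1^{CK}$.
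- (T3) Some recursive tree has an infinite path but no arithmetical one.

**Theorem 8** *For every $\alpha<\omega_1^{CK}$, there is an indexable class of regular languages in $\mathit{xresSupQ}_\alpha\setminus\mathit{xSupQ}_{\alpha+1}$.*

*Proof.* Let $S$ be a recursive tree without infinite paths. We prove two assertions about its non-root nodes by induction on $\gamma$.

First, $\mathrm{rk}(\sigma)\ge\gamma$ implies $\mathcal C_\sigma\in\mathit{xresSupQ}_\gamma$. Indeed, for each $\beta<\gamma$, the node $\sigma$ has a child $\tau$ of rank at least $\beta$. Then $\mathcal C_\tau\in\mathit{xresSupQ}_\beta$, and Lemma 7(a) gives the assertion.

Second, if some $\mathcal D\in\mathit{xSupQ}_\gamma$ contains $\mathcal F\cup\{E_\sigma\}$, then $\mathrm{rk}(\sigma)\ge\gamma$. Indeed, for each $\beta<\gamma$ there is a $\mathcal D'\in\mathit{xSupQ}_\beta$ with $\mathcal D\prec\mathcal D'$. By Lemma 7(b), $\mathcal D'$ contains $\mathcal F\cup\{E_\tau\}$ for a child $\tau$ of $\sigma$. So $\mathrm{rk}(\sigma)>\mathrm{rk}(\tau)\ge\beta$.

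By (T1), choose $S$ and $\sigma\ne\varepsilon$ with $\mathrm{rk}(\sigma)=\alpha$. Then $\mathcal C_\sigma$ is as required. □

For restricted queries, the recursive ordinals exhaust the hierarchy. One might expect its last level to be ${\downarrow}\mathit{SupQ}$, since the union of an infinite chain contains all the queries needed along it. This expectation is false.

**Theorem 9** *(a) For every $\alpha\ge\omega_1^{CK}$, the collection $\mathit{xresSupQ}_\alpha$ consists exactly of the classes $\mathcal C$ that start an infinite chain $\mathcal C\prec_{res}\mathcal D_1\prec_{res}\mathcal D_2\prec_{res}\cdots$.*

*(b) Some indexable class of regular languages starts such a chain but does not belong to ${\downarrow}\mathit{SupQ}$.*

*Proof.* (a) By induction on the level, all members of an infinite chain belong to all levels.

Conversely, suppose $\mathcal C$ starts no infinite chain. Consider the tree of all finite sequences of programs for indexings of classes $\mathcal D_1,\dots,\mathcal D_n$ with $\mathcal C\prec_{res}\mathcal D_1\prec_{res}\dots\prec_{res}\mathcal D_n$. This tree is arithmetical, because totality of programs, inclusion between indexed languages, and equality of indexed classes are arithmetical, and so is the success of a learner with restricted queries. The latter says that, for every target index, there is a finite halting computation with truthful replies and a correct hypothesis.

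The tree has no infinite path, so its root has a rank $\gamma<\omega_1^{CK}$ by (T2). By induction on $\beta$, a node whose last class belongs to $\mathit{xresSupQ}_\beta$ has rank at least $\beta$, where the last class of the root is $\mathcal C$. Hence $\mathcal C\notin\mathit{xresSupQ}_{\gamma+1}$, and so $\mathcal C\notin\mathit{xresSupQ}_\alpha$.

(b) Take $S$ as in (T3), and let $\sigma\ne\varepsilon$ lie on an infinite path. By Lemma 7(a), $\mathcal C_\sigma$ starts an infinite chain.

Suppose $\mathcal C_\sigma\subseteq\mathcal D\in\mathit{SupQ}$. Since $\mathcal D$ is indexable, the set $P=\{\tau\in S\mid\tau\ne\varepsilon,\ E_\tau\in\mathcal D\}$ is arithmetical. It contains $\sigma$. By Lemma 7(b) with $\mathcal D'=\mathcal D$, every node in $P$ has a child in $P$. Starting at $\sigma$ and always choosing the least such child gives an arithmetical infinite path through $S$, a contradiction. □

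## 5 Summary

Together with Proposition 1, the results give the following picture, in which a proper inclusion occurs at every recursive ordinal.

$$
\begin{gathered}
\mathit{resSupQ}\ \subset\ \mathit{SupQ}\ \subset\ {\downarrow}\mathit{resSupQ}\ =\ {\downarrow}\mathit{SupQ},\\[4pt]
{\downarrow}\mathit{SupQ}\ \subset\ \mathit{xresSupQ}_{\omega_1^{CK}}\ \subset\cdots\subset\ \mathit{xresSupQ}_{1}\ \subset\ \mathit{xresSupQ}_0\ =\ \mathit{ConsvTxt}.
\end{gathered}
$$

On classes that leave one word unused, the entire second line collapses.

Complementing all languages exchanges superset and subset queries, so every result has a dual. In particular, if the languages of an indexable class have one word in common, then the class is learnable with extra subset queries iff it has a superclass learnable with restricted subset queries in the original model.

The hierarchy $\mathit{xSupQ}_\alpha$, in which counterexamples are supplied, is also strict at every recursive ordinal. We leave open whether it continues beyond $\omega_1^{CK}$.
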